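# A quench can be arbitrarily worse than a cooling: zero-temperature pinning in spherical models with infinitely many interaction orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field dynamical equations of the spherical multi-$p$-spin model. To any finite mixture we add an explicit infinite sequence of high-order interactions, with finite force variance $f'(1)$ but infinite $f''(1)$. The cutoff on the order is removed before the large-time limit. The added forces can be made arbitrarily weak while a quench to zero temperature keeps a positive overlap with its initial condition forever and does not age. With strong enough forces, the system freezes wherever it is when the noise is switched off. In a single-$p$-spin model perturbed in this way, the quench ends arbitrarily close to zero energy and a cooling ends arbitrarily close to the algorithmic bound. This is the largest difference the equations allow. With a finite cutoff $p$, the bounds on energy and overlap hold up to times $p^{1/6-o(1)}$.

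---

How much a glass gains from being cooled rather than quenched is a basic question, both for glassy materials and for simulated annealing. In the spherical single-$p$-spin model the expected gain at large times is zero. The quench forgets its initial condition and ages towards the threshold energy [2]. Sellke [3] proved that this energy is reached, and not passed, in the low-temperature limit.

Capone, Castellani, Giardina and Ricci-Tersenghi [1] argued that mixing several interaction orders changes the picture. Starting from a low-temperature equilibrium configuration, they found an aging solution that retains its initial condition. They inferred that a slow cooling ends below a quench, by a very small amount. Here we ask how far these two effects can be pushed.

Later work is mostly numerical or relies on an aging ansatz. The solution of Ref. [1] can cease to exist at low temperature [4]. Numerical integration nevertheless shows that suitable schedules end slightly below the threshold [5,6]. Whether a quench from a random configuration keeps some memory is debated: there is numerical evidence that it can [7], while the asymptotic solutions of Ref. [8] lose it. On the rigorous side, stable algorithms obey an energy bound that is attained by a dedicated algorithm [9–11]. The known estimates for Langevin dynamics in mixed models [3] do not separate one schedule from another.

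We construct mixtures in which both effects are as large as possible, with no ansatz on the solution. The mechanism is dry friction. In mean-field theory, one smooth short-range random potential is expected to slow a driven particle without stopping it [12]. We show that an infinite hierarchy of such potentials stops it, even though their total force is finite. The construction requires a final temperature equal to zero and $f''(1)=\infty$.

Section I defines the model and Section II states the results. Section III proves them from a lower bound on the energy dissipated in a displacement. Section IV gives a summary. The appendices contain a geometric form of the equations and the analysis at positive temperature.

## I. The model

The Hamiltonian is a Gaussian function on the sphere with covariance $Nf(q)$, where $f(q)=\sum_{r\ge2}a_rq^r$ and $a_r\ge0$. A *finite mixture* is a nonzero polynomial of this form. The initial condition is thermalized at inverse temperature $\beta'\ge0$. The bath temperature $T(t)\ge0$ is bounded and piecewise continuous.

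As in Refs. [1,13], we define the $N\to\infty$ dynamics by the equations, for $t>t'$,

$$
\begin{aligned}
\partial_tC(t,t')={}&-\mu(t)C(t,t')+\int_0^{t'}\!f'[C(t,u)]R(t',u)\,du\\
&+\int_0^t\!f''[C(t,u)]R(t,u)C(u,t')\,du+\beta'f'[C(t,0)]C(t',0),\\
\partial_tR(t,t')={}&-\mu(t)R(t,t')+\int_{t'}^t\!f''[C(t,u)]R(t,u)R(u,t')\,du,\\
\mu(t)={}&T(t)+\int_0^t\!\big\{f'[C(t,u)]+C(t,u)f''[C(t,u)]\big\}R(t,u)\,du\\
&+\beta'f'[C(t,0)]C(t,0).
\end{aligned}\tag{1}
$$

Here $C$ is symmetric, $C(t,t)=R(t,t)=1$, and $R(t,t')=0$ for $t<t'$. The energy density is

$$E(t)=-\int_0^tf'[C(t,u)]R(t,u)\,du-\beta'f[C(t,0)].$$

All our statements concern these equations. For their derivation from the finite system, at constant positive temperature and $\beta'=0$, see Refs. [3,14].

Set $E_{\rm alg}(f)=-\int_0^1\sqrt{f''(q)}\,dq$. The following bounds limit the effect of any schedule.

**Proposition 1.** *Let $f$ be a finite mixture and $\beta'=0$. Then $E_{\rm alg}(f)\le E(t)\le0$ for all $t$. If $T(t)\to0$, then*

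$$\liminf_{t\to\infty}E(t)\le-\frac{2f'(1)\sqrt{f''(1)}}{f'(1)+f''(1)}.\tag{2}$$

The lower bound is that of Refs. [10,11]. Inequality (2) follows from the marginality argument of Ref. [2], and its right side also appears in Ref. [15]. We give short proofs in Appendix A.

For a single order, the right side of (2) equals $E_{\rm alg}$. For the $3+4$ mixture of Ref. [1] the two values are $-1.278$ and $-1.286$, so no schedule beats the zero-temperature quench by as much as $0.01$. Since $|E_{\rm alg}|\le\sqrt{f'(1)}$, a large ratio between the two final energies requires $f''(1)\gg f'(1)$.

We now define our examples. Fix a finite mixture $g$, a force scale $F>0$ and a large integer $P$. Put $F_0=F$, $p_0=P$ and

$$F_k=2^{-k}F_{k-1},\qquad p_k=P\,64^kk^6\,p_{k-1},\qquad f^K(q)=g(q)+\sum_{k=1}^K\frac{F_k^2}{p_k}\,q^{p_k}.\tag{3}$$

We call the $k$-th added term *level $k$*. The perturbation has three properties.

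- It adds less than $F^2$ to the force variance $f'(1)$.
- It tends to zero as $P\to\infty$, uniformly in $|q|\le1$ and in $K$.
- Since $p_k=P^{k+1}(k!)^6(F/F_k)^6$, the full series satisfies $\sum_ra_rr^\gamma<\infty$ for every $\gamma<4/3$. It has $f''(1)=\infty$.

The dynamics of the full series is understood as $K\to\infty$ at fixed times. At finite $K$ our estimates hold for a time

$$\Theta_K=\frac1{5^K\sqrt P\,F_K}=p_K^{1/6-o(1)}\qquad(K\to\infty).$$

## II. The dynamics

We consider schedules in which the temperature is positive up to a time $t_0$ and zero afterwards.

### A. The quench

For $t_0=0$, an arbitrarily weak perturbation is enough to preserve memory.

**Theorem 1.** *Fix $g$, $\beta'\ge0$ and any $F>0$. Let $T\equiv0$ and let $P$ be sufficiently large.*

*i) There is $c_0>0$, independent of $K$, such that the solution for $f^K$ satisfies $C(t,0)\ge c_0$ for all $t\le\Theta_K$.*

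*ii) As $K\to\infty$ the functions $C$ have locally uniform subsequential limits. Every such limit satisfies $C(t,t')\to1$ as $t,t'\to\infty$.*

Thus the strong ergodicity breaking that Ref. [1] finds for cold initial conditions extends here to infinite initial temperature, while aging disappears.

### B. The case $t_0\ge0$ with strong forces

Write $E_g$ for the energy of the unperturbed model.

**Theorem 2.** *Fix $g$ and $\beta'\ge0$. There is $F_*=F_*(g,\beta')$ with the following property. Let $F\ge F_*$ and $\varepsilon>0$, and let $T(\cdot)$ be a schedule on $[0,t_*]$ that is bounded away from zero. For all sufficiently large $P$, all $K\ge1$ and all $t_0\in[0,t_*]$, the solution for $f^K$ with the noise switched off at $t_0$ satisfies*

$$C(t,t_0)\ge1-\varepsilon,\qquad|E(t)-E_g(t_0)|\le\varepsilon\qquad\text{for }t_0\le t\le t_0+\Theta_K.$$

The force scale does not depend on $\varepsilon$. By an *asymptotic energy* we mean any limit point of $E(t)$ as first $K\to\infty$ and then $t\to\infty$.

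**Corollary.** *Let $g(q)=q^p/2$, $\beta'=0$, $F=F_*(g,0)$ and $\varepsilon>0$. Fix a continuous positive cooling law $T(t)$ that decreases to zero. For all sufficiently large $P$:*

*i) the asymptotic energies of the quench lie in $[-\varepsilon,0]$;*

*ii) if the cooling law is followed up to a suitable $t_0$, they lie within $\varepsilon$ of $E_{\rm alg}(f^\infty)$;*

*iii) every value in $[E_{\rm alg}(f^\infty),0]$ is attained within $\varepsilon$ by some choice of $t_0$.*

*Proof.* The function $E_g$ is continuous and $E_g(0)=0$. By Proposition 1 there is $t_*$ with $E_g(t_*)\le E_{\rm alg}(g)+\varepsilon/3$. Also $|E_{\rm alg}(f^\infty)-E_{\rm alg}(g)|\le2\sum_{k\ge1}F_kp_k^{-1/2}$, which is below $\varepsilon/3$ for large $P$. Apply Theorem 2 with $\varepsilon/3$. ∎

By Proposition 1, no larger range of energies is possible.

## III. The cost of a displacement

The idea of the proof is as follows. A force $G\ll F_k$ drives the system through level $k$ along a long, winding path, on which the net force is at most of order $G^2/F_k$. The next level is weaker, but it only has to resist this smaller force. Repeating the reduction through all levels sends the velocity to zero.

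### A. Separating the levels

We use a geometric form of (1), proved in Appendix A. We write $\operatorname{grad}$ for the gradient along the unit sphere.

**Lemma 1.** *For a finite mixture, (1) has a unique continuous solution. It satisfies $C,R\ge0$ and $C(t,0)\ge R(t,0)$. There are a curve $x_t$ on the unit sphere of a Hilbert space and homogeneous polynomials $H_r$ of degree $r$ with the following properties.*

*(a) With $H(x)=\sum_rH_r(x)+\beta'f(\langle x,x_0\rangle)$, we have*

$$C(t,u)=\langle x_t,x_u\rangle,\qquad E(t)=-H(x_t),\qquad\mu(t)=T(t)+\langle x_t,\nabla H(x_t)\rangle.$$

*When $T=0$, $\dot x=\operatorname{grad}H(x)$.*

*(b) There are vectors $\eta^r_t$ such that*

$$H_r(x_t)=\langle\eta^r_t,x_t\rangle=ra_r\int_0^tC(t,u)^{r-1}R(t,u)\,du,$$

$$\nabla H_r(x_t)=\eta^r_t+r(r-1)a_r\int_0^tC(t,u)^{r-2}R(t,u)\,x_u\,du.$$

*They satisfy $\langle\eta^r_t,x_u\rangle\ge0$ and $\langle\eta^r_t,\eta^{r'}_u\rangle=\delta_{rr'}\,ra_rC(t,u)^{r-1}$.*

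*(c) On the unit sphere, $|H_r|\le2\sqrt{a_r}$ and $|\operatorname{grad}H_r|\le4\sqrt{ra_r}$. The second derivative of $H_r$ along unit-speed great circles is at most $9r\sqrt{a_r}$ in modulus.*

To level $k$ we associate a length, an energy and a stiffness:

$$\ell_k=p_k^{-1/2},\qquad e_k=F_k\ell_k,\qquad h_k=F_k/\ell_k.$$

Throughout, $n=k+1$ and $L_n=\log p_n\lesssim n^2\log P$. By (3),

$$\frac{\ell_n}{\ell_k}=\frac{8^{-n}}{\sqrt P\,n^3},\qquad\frac{e_n}{e_k}=\frac{16^{-n}}{\sqrt P\,n^3},\qquad\frac{h_k}{h_n}=\frac{4^{-n}}{\sqrt P\,n^3}.\tag{4}$$

The symbol $\lesssim$ hides an absolute constant and is used for large $P$. The constants in $O(\cdot)$ may depend on $g,\beta',F$ and the schedule, but not on $P,K,k,t_0$. From now on $o(\cdot)$ refers to $P\to\infty$, uniformly in $K,k,t_0$. In particular, $L_n/(\sqrt Pn^3)=o(1)$ and $e_kL_n=o(1)$.

Let $U_j=H_{p_j}$ for $1\le j\le K$, and let $U_0=H-\sum_{j\ge1}U_j$. The value, radial derivative and first two spherical derivatives of $U_0$ are $O(1)$. For the $\beta'$ term this follows from $(1-q^2)|f''(q)|\le2f'(1)$. Since $\sup_{|q|\le1}|q|^{r-1}\sqrt{1-q^2}\to0$ as $r\to\infty$, for large $P$ we have more precisely

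$$|\operatorname{grad}U_0|\le A:=1+\beta'g'(1)+4\sum_r\sqrt{ra_r},\tag{5}$$

where the sum runs over the terms of $g$.

Fix $0\le k<K$. We treat the levels up to $k$ as a potential, and set

$$\Psi=\sum_{j\le k}U_j,\qquad G_t=\operatorname{grad}\Psi(x_t),\qquad\nu(t)=\langle x_t,\nabla\Psi(x_t)\rangle.$$

We write $\Psi_t=\Psi(x_t)$, $H_t=H(x_t)$ and $D=1-C$, so that $D(t,u)=\frac12|x_t-x_u|^2$. Lemma 1 and Taylor's formula along great circles give

$$
\begin{gathered}
0\le\nu\lesssim h_k,\qquad\big||G_u|-|G_t|\big|\lesssim h_k|x_u-x_t|,\\
|\Psi_u-\Psi_t-\langle G_t,x_u-x_t\rangle|\lesssim h_kD(t,u),\\
0\le H_t-\Psi_t\le4e_n,\qquad|\operatorname{grad}(H-\Psi)|\le4F_k.
\end{gathered}\tag{6}
$$

The levels $j\ge n$ are treated as a memory kernel and a noise:

$$M_j(t,u)=F_j^2(p_j-1)C(t,u)^{p_j-2}R(t,u),\qquad M=\sum_{j\ge n}M_j,\qquad\eta_t=\sum_{j\ge n}\eta_t^{p_j}.$$

The kernel $M_j$ has short range. Indeed, if $d$ is an order present in $g$, then Lemma 1(b,c) gives $\int_0^tC^{d-1}R\,du=O(1)$. Where $D>20L_j/p_j$ we have $C^{p_j-2}\le p_j^{-10}C^{d-1}$. Elsewhere $C\ge1/2$, so $M_j\le2p_jF_j^2C^{p_j-1}R$. Using $U_j\le2e_j$, we obtain

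$$\int_{\{u:\,D(t,u)>20L_j/p_j\}}M_j\,du=O(p_j^{-9}),\qquad\int_0^tMD\,du\lesssim L_ne_n.\tag{7}$$

Put $\kappa(t)=H_t-\Psi_t-\int_0^tMD\,du$. Then $|\kappa|\lesssim L_ne_n$, and Lemma 1(b) gives

$$\operatorname{grad}(H-\Psi)(x_t)=\eta_t-\kappa x_t-\int_0^tM(t,u)(x_t-x_u)\,du,\qquad\mu=T+\nu+\kappa+\int_0^tM\,du.\tag{8}$$

Relations (6)–(8) hold at any temperature. Now define

$$\mathcal L\psi(t)=\dot\psi(t)+\int_0^tM(t,u)\,[\psi(t)-\psi(u)]\,du.$$

For $t>t_0$, the equation of motion and the response equation become

$$\mathcal Lx=G+\eta-\kappa x,\tag{9}$$

$$\mathcal LR(\cdot,t')=-(\nu+\kappa)R(t,t')+\int_{t'}^t(f^k)''[C(t,u)]R(t,u)R(u,t')\,du.\tag{10}$$

Because $M\ge0$, the operator $\mathcal L$ obeys a *maximum principle*. If $\Lambda\ge0$, $\psi\le0$ on $[0,a]$ and $(\mathcal L+\Lambda)\psi\le0$ on $[a,b]$, then $\psi\le0$ on $[a,b]$. Indeed, the positive part satisfies $\dot\psi_+\le\int M\psi_+$, and Gronwall's lemma applies. Note also that $\mathcal L$ annihilates constants.

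The solution $\phi$ of $\mathcal L\phi=1$ measures how far a unit force moves the system against the fine levels. It advances by at most $32/h_n$ during a step of length $\ell_n$, however long that step takes.

**Lemma 2.** *Let $I\subset[t_0,\infty)$ be a union of $J$ consecutive intervals, on each of which the path has diameter at most $2\ell_n$. Let $\phi$ vanish before $I$ and solve $\mathcal L\phi=1$ on $I$. For large $P$, $0\le\phi\le32J/h_n$.*

*Proof.* Write $\phi=\sum_i\phi_i$, where $\mathcal L\phi_i$ is the indicator of the $i$-th interval $[a,b]$. By the maximum principle $\phi_i\ge0$.

For $t\in[a,b]$ let $m(t)=\int_a^tR(t,u)\,du$, and let $m=0$ before $a$. On this interval $C\ge1-2/p_n$, so $C^{p_n-1}\ge1/8$. Hence

$$F_n^2m/8\le U_n\le2e_n,\qquad\text{that is,}\qquad m\le16/h_n.$$

By (10), (6) and (4), $\mathcal Lm\ge1-(\nu+\kappa)m\ge1/2$. Thus $\phi_i\le2m\le32/h_n$ on $[a,b]$. The maximum principle preserves this bound after $b$. ∎

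The stage before $t_0$ is controlled by the next lemma, proved in Appendix B.

**Lemma 3.** *Let $T$ be bounded away from zero on $[0,t_*]$. There are $R_*,c>0$ such that, for large $P$, all $K$ and $0\le u\le t\le t_*$,*

$$R(t,u)\le R_*,\qquad D(t,u)\ge c(t-u),\qquad E(t)=E_g(t)+o(1).$$

### B. The lower bound on dissipation

Set $\alpha=10^{-5}$ and

$$w_k=\alpha4^{-k}e_k,\qquad\tau_K=\frac{\ell_K^2}{w_K},\qquad\tau_k=\frac{\ell_k}{20\,\ell_{k+1}}\,\tau_{k+1}.$$

Then $\tau_0=\Theta_K/\alpha$ and $w_k\ge\alpha F/p_k$. For fixed $k$, the energy $w_k$ does not depend on $K$, whereas $\tau_k\to\infty$ with $K$.

**Proposition 2.** *Let $P$ be large and $\bar t>t_0$. Assume that*

$$R(t,u)\le2R_*\qquad\text{for }u<t_0,\ t\le\bar t,\tag{11}$$

*which is void for a quench. If $0\le k\le K$, $t_0\le s<s'\le\bar t$ and $|x_{s'}-x_s|\ge\ell_k$, then*

$$H_{s'}-H_s\ge w_k\qquad\text{or}\qquad s'-s\ge\tau_k.$$

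*Proof.* After $t_0$ we have $\dot H=|\dot x|^2$. Hence $|x_{s'}-x_s|^2\le(s'-s)(H_{s'}-H_s)$, which is the case $k=K$.

Assume the statement for $n=k+1$, and suppose that it fails for $k$ on $I=[s,s']$. After shortening $I$, we may assume that $|x_t-x_s|\le\ell_k$ on $I$, with equality at $s'$. By (6) and (4),

$$|\Psi_t-\Psi_s|\le w_k+4e_n\le2w_k\qquad(t\in I).\tag{12}$$

*Step 1: the function $\phi$ stays small.* Cut $I$ each time the distance from the previous cut reaches $\ell_n$. By induction, each complete piece is *costly* (it dissipates at least $w_n$) or *long* (it lasts at least $\tau_n$). At most $w_k/w_n$ pieces are costly, and at most $\ell_k/(20\ell_n)$ are long. So there are at most $2w_k/w_n$ pieces in all, and Lemma 2 gives

$$\phi\le\frac{64\,w_k}{w_nh_n}=\frac{1024\cdot4^k}{h_k}\qquad\text{on }I.\tag{13}$$

*Step 2: $|G|\lesssim F_k$ on $I$.* By (6), $|G|$ varies on $I$ by at most an absolute multiple of $h_k\ell_k=F_k$. If $|G|\ge5F_k$ held throughout $I$, then $|\dot x|\ge F_k$ there. The dissipation would then be at least $F_k\ell_k>w_k$, which is excluded.

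*Step 3: the path does not come back to its zero-temperature past.* Call $u$ *near* $t\in I$ if $D(t,u)\le20L_n/p_n$. For such $u$, Step 2, (6) and (4) give

$$|\Psi_u-\Psi_t|+|H_u-H_t|\lesssim F_k\sqrt{L_n}\,\ell_n=o(8^{-n}e_k).\tag{14}$$

Let $s_1$ be the first time in $I$ at which $|x_t-x_s|=\ell_k/5$. At least $\ell_k/(5\ell_n)-1$ complete pieces precede $s_1$. Therefore at least $\ell_k/(10\ell_n)$ of them are costly, and

$$H_{s_1}-H_s\ge\frac{\ell_kw_n}{10\,\ell_n}=\frac\alpha{10}\,8^{-n}e_k.$$

Since $H$ increases after $t_0$, (14) shows that no $u\in[t_0,s]$ is near any $t\in[s_1,s']$.

*Step 4: a differential inequality.* Take the inner product of (9) with $-x_s$. Since $G_t\perp x_t$ and $\langle\eta_t,x_s\rangle\ge0$,

$$\mathcal LD(\cdot,s)\le\ell_k|G|+|\kappa|\qquad\text{on }I.$$

By Lemma 1(b), $\langle\nabla\Psi,\eta\rangle\ge0$, so $\langle G,\eta\rangle\ge-4\nu e_n$. Then (6), (7) and (9) give, with an absolute constant $B$,

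$$\mathcal L\Psi\ge|G|^2-Bh_kL_ne_n.$$

Let $\lambda=\ell_k^2/(20w_k)$ and $\psi(t)=D(t,s)-\lambda(\Psi_t-\Psi_s)$. Maximizing over $|G|$, we find on $I$

$$\mathcal L\psi\le\frac{\ell_k^2}{4\lambda}+|\kappa|+B\lambda h_kL_ne_n=(5+o(1))\,w_k.\tag{15}$$

The last equality uses $\lambda h_kL_ne_n/w_k=16^kL_ne_n/(20\alpha^2e_k)=o(1)$, which follows from (4).

*Step 5: the times before $s$ are negligible.* Let $\tilde\psi$ equal $\psi$ on $I$ and zero before $s$. Then

$$\mathcal L\tilde\psi(t)=\mathcal L\psi(t)+\sum_{j\ge n}\int_0^sM_j(t,u)\psi(u)\,du.$$

Fix $t\in[s_1,s']$. Since $\psi=O(1)$, the times $u$ with $D(t,u)>20L_j/p_j$ contribute $O(p_n^{-9})=o(w_k)$ in total, by (7).

All other $u\le s$ are near $t$, so by Step 3 they precede $t_0$. By Lemma 3 they lie in an interval of length $O(L_j/p_j)$. For these $u$, (11) gives $M_j\le2R_*F_j^2p_j$, while (12) and (14) give $\psi(u)\le3\ell_k^2$. Their total contribution is at most

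$$O(F_n^2L_n\ell_k^2)=O(e_kL_n)\,w_k=o(w_k).$$

Together with (15), this gives $\mathcal L\tilde\psi\le6w_k$ on $[s_1,s']$.

*Step 6: conclusion.* On $[0,s_1]$ we have $\tilde\psi\le\ell_k^2/50+\ell_k^2/10$, by (12). Apply the maximum principle to $\tilde\psi-6w_k\phi$ and use (13):

$$\psi(s')\le(0.12+6144\,\alpha)\,\ell_k^2<0.2\,\ell_k^2.$$

But (12) also gives $\psi(s')\ge\ell_k^2/2-\ell_k^2/10=0.4\,\ell_k^2$. This is a contradiction. ∎

### C. Proofs of the theorems

*Proof of Theorem 1.* By Lemma 1(c), the speed $|\dot x|$ and the total increase $W$ of $H$ are bounded uniformly in $K$.

i) Take $k=0$ and cut $[0,\Theta_K]$ into steps of length $\ell_1$, as in Step 1. By Proposition 2 there are at most $W/w_1+\tau_0/\tau_1+1$ pieces. This number is bounded uniformly in $K$, and by Lemma 2 so is $\phi$.

Choose a constant $\Lambda\ge\max(0,\sup(\nu+\kappa))$ independent of $K$. By (10), $(\mathcal L+\Lambda)R(\cdot,0)\ge0$. By convexity of the exponential, $(\mathcal L+\Lambda)e^{-\Lambda\phi}\le0$. Both functions equal one at time zero. The maximum principle therefore gives

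$$C(t,0)\ge R(t,0)\ge e^{-\Lambda\phi(t)}\ge c_0>0.$$

ii) The functions $C$ are uniformly Lipschitz, so subsequential limits exist. Suppose that a limit violates the claim. Then, for some $k$, there are infinitely many disjoint bounded intervals whose endpoints satisfy $1-C>\ell_k^2/2$ in that limit. Select more than $W/w_k$ of them. For large $K$ in the subsequence, each is shorter than $\tau_k$ and so dissipates at least $w_k$. This is impossible. ∎

*Proof of Theorem 2.* Take $F_*=2A/\alpha$, with $A$ from (5). Let $\bar t\le t_0+\Theta_K$ be maximal such that (11) holds.

As long as $|x_t-x_{t_0}|\le\ell_0$, we have

$$H_t-H_{t_0}\le\tfrac\pi2A\ell_0+4e_1<2A\ell_0\le w_0.$$

Since $\Theta_K<\tau_0$, Proposition 2 shows that the distance never reaches $\ell_0$ on $[t_0,\bar t]$. On this interval, therefore, $C(t,t_0)\ge1-1/(2P)$ and $|E(t)-E(t_0)|\le2A/\sqrt P$. By Lemma 3, $E(t_0)=E_g(t_0)+o(1)$.

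It remains to show that $\bar t=t_0+\Theta_K$. The count in Step 1 applies to $[t_0,\bar t]$ with $k=0$, and gives $\phi\le1024/h_0=o(1)$. Moreover $\int_0^tR(t,u)\,du=O(1)$. For the part $u<t_0$ this follows from (11), and for the rest from $\int C^{d-1}R\,du=O(1)$ and $C\ge1-2/P$.

Hence (10) gives $\mathcal LR(\cdot,u)\le O(1)$ for $u<t_0$. By the maximum principle, $R(t,u)\le R_*+O(\phi)=R_*+o(1)$. By continuity, $\bar t$ cannot be smaller than $t_0+\Theta_K$. ∎

## IV. Summary and perspectives

For the mixtures (3), with the cutoff removed before the large-time limit, we have proved three facts.

(i) A perturbation with arbitrarily small force variance makes a zero-temperature quench remember its initial condition forever, even a random one.

(ii) The dependence on the schedule found in Ref. [1] can fill essentially the whole interval $[E_{\rm alg},0]$, at a fixed force variance. The ratio between the cooling and quench energies is then unbounded.

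(iii) The final energy of a quench is discontinuous under uniform convergence of $f$, although the equilibrium free energy is continuous. A static principle that selects the asymptotic state, as sought in Ref. [1], must be sensitive to finer properties of $f$ if it is to cover these mixtures.

We have not proved a separation at infinite time for a finite mixture, or at positive final temperature. The exponent $4/3$ comes from the last term in (15), which is the heating of the coarse levels by the fine ones, and we do not claim that it is optimal. It would be interesting to know whether pinning persists when $f''(1)<\infty$.

## Appendix A: The dynamical equations as a flow on a sphere

The construction is a deterministic version of the usual effective single-spin process. It is related to the tree expansions used for message passing [16]. The splitting into orthogonal increments follows Refs. [9,10].

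**The space.** Let $\mathcal N=(\mathbb R\oplus L^2(\mathbb R_+))\otimes L^2[0,1]$. Let $x_0$ and $b_t$ be the vectors $1\in\mathbb R$ and $1_{[0,t]}\in L^2(\mathbb R_+)$, each tensored with the constant function $1$.

Let $\mathcal K$ be the Hilbert direct sum, over finite planar rooted trees, of a tensor product with one factor $\mathcal N$ per leaf. Joining $r-1$ trees at a new root defines an isometry $V_r:\mathcal K^{\otimes(r-1)}\to\mathcal K$. The ranges of the $V_r$ are orthogonal to one another and to $\mathcal N$. Set

$$\Phi_r(x)=\sqrt{ra_r}\,x^{\otimes(r-1)},\qquad H_r(x)=\langle x,V_r\Phi_r(x)\rangle,\qquad\eta^r_t=V_r\Phi_r(x_t).$$

**Proof of Lemma 1(a,b).** Solve locally

$$dx=(\nabla H(x)-\mu x)\,dt+\sqrt{2T}\,db,\qquad\mu=T+\langle x,\nabla H(x)\rangle.\tag{A1}$$

This is a deterministic integral equation with a polynomial vector field. Put $C(t,u)=\langle x_t,x_u\rangle$ and define $R$ by the second equation of (1). Its Picard series is dominated by a Catalan series and converges. We claim that $x_t$ equals

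$$\tilde x_t=R(t,0)x_0+\int_0^tR(t,u)\Big\{\Big[\sum_r\eta^r_u+\beta'f'[C(u,0)]x_0\Big]du+\sqrt{2T(u)}\,db_u\Big\}.\tag{A2}$$

We have $\nabla H_r(x)=V_r\Phi_r(x)+\Phi_r'(x)^*V_r^*x$. Also

$$\Phi_r'(x_t)^*V_r^*\tilde x_t=r(r-1)a_r\int_0^tC(t,u)^{r-2}R(t,u)\,x_u\,du.$$

Differentiating (A2), we find that $y=x-\tilde x$ satisfies

$$\dot y=-\mu y+\sum_r\Phi_r'(x_t)^*V_r^*y+\int_0^tf''[C(t,u)]R(t,u)\,y_u\,du,\qquad y_0=0.$$

Hence $y=0$.

By (A2), increments of $b$ after time $t$ are orthogonal to $x_t$. It follows that $\frac d{dt}|x|^2=2\mu(1-|x|^2)$. So $|x_t|=1$ and the solution is global. Taking inner products in (A1) and (A2) gives (1) and the identities in (a) and (b). Uniqueness for (1) follows from Gronwall's lemma.

Suppose that $C\ge0$ on $[0,t]^2$. The Picard series then gives $R>0$. Equation (A2) gives $C(u,0)\ge R(u,0)$ and $C(u,u')\ge C(u,0)C(u',0)>0$ on the same square. By continuity, positivity holds at all times. Finally,

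$$\langle\eta^r_t,x_u\rangle=ra_r\int_0^uR(u,v)C(t,v)^{r-1}dv\ge0.$$

**Proof of Lemma 1(c).** Let $\Pi_\theta$ multiply the $L^2[0,1]$ factor of every leaf by $1_{[0,\theta]}$. These orthogonal projections increase strongly continuously from $0$ to the identity, and $\Pi_\theta V_r=V_r\Pi_\theta^{\otimes(r-1)}$.

Let $z$ be a unit vector of the complexification of $\mathcal K$, and put $q_i=|\Pi_{\theta_i}z|^2$ for a partition $(\theta_i)$. Apply the Cauchy–Schwarz inequality to each increment:

$$|H_r(z)|\le\sqrt{ra_r}\sum_i\sqrt{(q_{i+1}-q_i)(q_{i+1}^{r-1}-q_i^{r-1})}.$$

Refining the partition gives

$$|H_r(z)|\le\int_0^1\sqrt{r(r-1)a_rq^{r-2}}\,dq\le2\sqrt{a_r}.$$

For real orthonormal $x,y$, the polynomial $\zeta\mapsto H_r(x+\zeta y)$ is therefore bounded by $3.3\sqrt{a_r}$ on $|\zeta|=r^{-1/2}$. Cauchy's estimates bound its first two derivatives at zero by $3.3\sqrt{ra_r}$ and $6.6\,r\sqrt{a_r}$. The curvature of a great circle adds $-rH_r(x)$ to the second derivative. This proves (c). ∎

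**Proof of Proposition 1.** The same splitting, applied to $\sum_rH_r$, gives $H\le\int_0^1\sqrt{f''}$. Positivity of $C$ and $R$ gives $H(x_t)\ge0$.

Now let $T(t)\to0$ and fix $L>0$. On $[t,t+L]$, Gronwall's lemma shows that $x$ approaches the zero-temperature flow started from $x_t$, as $t\to\infty$. Since $H$ is bounded, $\liminf_t\,[H(x_{t+L})-H(x_t)]\le0$. Along a suitable sequence of times, the dissipation of that flow therefore vanishes, and so does its displacement.

Along a subsequence, $C\to1$ and $\mu\to\mu_L$ uniformly on the window. The response then converges to $\rho(t-t')$, where

$$\rho(u)=e^{-\mu_Lu}\sum_{j\ge0}\frac{(f''(1)u^2)^j}{j!\,(j+1)!}.$$

The series grows at exponential rate $2\sqrt{f''(1)}$, while $f'(1)\int_0^L\rho\le|E_{\rm alg}|$ for every $L$. Hence $\liminf_{L\to\infty}\mu_L\ge2\sqrt{f''(1)}$.

Finally, $qf''(q)/f'(q)$ is nondecreasing, so $\mu-T\le[1+f''(1)/f'(1)]\,|E|$. This gives (2). ∎

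## Appendix B: The stage at positive temperature

We prove Lemma 3, using (6)–(8) with $k=0$. Then $0\le\nu=O(1)$ and $\kappa=o(1)$. Let $T\ge T_->0$.

**Upper bound on $R$.** Put $\omega=2+2g''(1)t_*$. Suppose that $t\le t_*$ is the first time at which $R(t,t')=2e^{\omega(t-t')}$ for some $t'$. Then $R(u,t')\le R(t,t')$ for $u\le t$. By (1) and (8), the left derivative satisfies

$$\partial_tR(t,t')\le\big[|\kappa|+2g''(1)t_*\big]R(t,t')<\omega R(t,t').$$

This contradicts the choice of $t$. So $R\le R_*:=2e^{\omega t_*}$.

**Decorrelation.** Choose $\delta\le t_*$, independent of $P$ and $K$, such that $R_*\delta\sup(T+\nu+1)\le1/8$. Suppose that, up to some time, $R(t,t')\ge1/2$ whenever $0\le t-t'\le\delta$. Projecting (A2) on the increments of $b$ in $(u,t]$ gives

$$D(t,u)\ge\int_u^tT(v)R(t,v)^2\,dv\ge c\,(t-u),\qquad c=\frac{T_-\delta}{4t_*}.$$

Consequently $M_j(t,u)\le R_*F_j^2p_j\,e^{-cp_j(t-u)/2}$.

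The function $R$ is the resolvent of the linear equation with kernel $f''[C]R$, so it also solves the adjoint equation in its second time. Integrating that equation gives

$$1-R(t,t')=\int_{t'}^tR(t,u)\Big[\mu(u)-\int_{t'}^uf''[C(u,v)]R(u,v)\,dv\Big]du.$$

By (8), the bracket is at most $T+\nu+\kappa+\int_0^{t'}M(u,v)\,dv$. For $t-t'\le\delta$ it follows that

$$1-R(t,t')\le\tfrac18+O\Big(\sum_{j\ge1}e_j^2\Big)\le\tfrac14.$$

By continuity the assumption $R\ge1/2$, and with it the bound on $D$, extends to $[0,t_*]$.

**Comparison with the unperturbed model.** The last two bounds and Lemma 1(b) give

$$\Big|\int_0^tM(t,u)(x_t-x_u)\,du\Big|=O\Big(\sum_{j\ge1}F_j^2\ell_j\Big),\qquad\Big|\int_0^t\eta_u\,du\Big|^2=O\Big(\sum_{j\ge1}e_j^2\Big).$$

Both are $o(1)$. So are $\kappa$ and the spherical gradient of $\beta'(f^K-g)(\langle x,x_0\rangle)$. By (8), $x$ therefore solves the integral form of (A1) for the mixture $g$, up to a uniform error $o(1)$.

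The vector field for $g$ is Lipschitz on the sphere. By Gronwall's lemma, $x$ stays within $o(1)$ of the solution for $g$. The added terms of $H$ are $o(1)$ by Lemma 1(c), so $E=E_g+o(1)$. ∎

## References

[1] B. Capone, T. Castellani, I. Giardina and F. Ricci-Tersenghi, Phys. Rev. B **74**, 144301 (2006).

[2] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993).

[3] M. Sellke, Commun. Pure Appl. Math. **77**, 4065 (2024).

[4] Y. Sun, A. Crisanti, F. Krzakala, L. Leuzzi and L. Zdeborová, arXiv:1204.3734.

[5] G. Folena, S. Franz and F. Ricci-Tersenghi, Phys. Rev. X **10**, 031045 (2020).

[6] C. L. Baldwin, arXiv:2603.23602.

[7] G. Folena and F. Zamponi, SciPost Phys. **15**, 109 (2023); J. Lang, S. Sachdev and S. Diehl, Phys. Rev. Lett. **135**, 247101 (2025); V. Citro and F. Ricci-Tersenghi, Phys. Rev. Lett. **135**, 247102 (2025).

[8] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, arXiv:2608.20623.

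[9] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[10] A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. **49**, 2922 (2021).

[11] B. Huang and M. Sellke, Commun. Pure Appl. Math. **78**, 60 (2025); arXiv:2303.12172.

[12] H. Horner, Z. Phys. B **100**, 243 (1996); F. Thalmann, Eur. Phys. J. B **19**, 49 (2001).

[13] A. Barrat, S. Franz and G. Parisi, J. Phys. A **30**, 5593 (1997).

[14] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **136**, 619 (2006).

[15] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[16] M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. **25**, 753 (2015).
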